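# Convergence and Divergence of a Two-Stage Conjugate Gradient Procedure for Nonsymmetric Linear Systems

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

Suppose that the real system

$$Ax=b \tag{0.1}$$

has a matrix with positive definite symmetric part, so that

$$A=M-N,\qquad M=M^T>0,\qquad N=-N^T .$$

The generalized conjugate gradient method of Concus and Golub (1976) and Widlund (1978) solves (0.1) by a three-term recurrence. Each step requires the solution of a system

$$Mz=r. \tag{0.2}$$

Golub and Overton (1981) replaced this solution by an inner iteration, stopped at a relative residual $\delta$. They proved that a second-order Richardson outer iteration still converges geometrically when $\delta$ is small. In their experiments the conjugate gradient outer iteration was the faster of the two for small $\delta$, but it did not finish within 500 inner steps for any tested $\delta\ge0.2$. They left its analysis open.

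We give such an analysis, and show that their theorem does not extend to the conjugate gradient method for any $\delta>0$. Let $\sigma$ bound the spectral radius of $M^{-1}N$, measure residuals in the $M^{-1}$-norm, and put

$$\nu=\sqrt{1+\sigma^2},\qquad \eta=\delta\nu .$$

For $0<\delta\le1/\sqrt2$, the worst relative residual after $k$ steps, over all such systems and all inner errors that pass the stopping test, has exact order

$$k^{-(1-\eta)/(2\eta)} \tag{0.3}$$

(Theorems 1 and 2). In particular, when $\sigma\ge1$, convergence is guaranteed if and only if $\eta<1$.

Varying the tolerance does not remove the loss. Fix $\sigma>0$ and charge $1+\log(1/\delta)$ for an inner iteration with tolerance $\delta$. Then the least worst-case work needed to reduce the residual by a factor $e^{-L}$ has order $L\log L$ (Theorem 3), against $O(L)$ for the Richardson method.

In Section 2 the inner method is the one used by Golub and Overton, namely preconditioned conjugate gradients started from zero. For every $\delta\in(0,1)$ we give a system of order four on which the outer iteration converges only algebraically, while the Richardson iteration converges geometrically (Theorem 4). For every sufficiently small $\delta$ we give a system of order six, with large $\sigma$, on which the residuals tend to infinity (Theorem 5).

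Earlier analyses concern other outer iterations. Golub and Overton (1988) and Giladi, Golub and Keller (1998) treat the Chebyshev method. Golub and Ye (1999), Notay (2000) and Knyazev and Lashuk (2007) obtain geometric bounds for symmetric positive definite $A$, using conjugate gradient methods that enforce local orthogonality. Diab, Frommer and Kahl (2023) give a flexible method for the present splitting, which computes additional inner products. Güttel and Nyman (2026) give sharp bounds for flexible GMRES. The closest work is that of Higgins, Reed and Szyld (2026). They test the recurrence studied here, under the name "implicitK", and observe stagnation when $M$ is replaced by an incomplete factorization. We know of no published convergence rate for it with inner iterations.

Arithmetic is exact throughout, and $\|\cdot\|$ is the Euclidean norm. We write $f_k\asymp g_k$ if $f_k/g_k$ lies between two positive constants.

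## 1. Arbitrary inner iterations

Let $\|r\|_*=(r^TM^{-1}r)^{1/2}$. The procedure to be studied is the following.

**Method 1.** Choose $\delta\in(0,1)$ and $x_0$, and set $x_{-1}=x_0$. For $k=0,1,\dots$, compute

$$x_{k+1}=x_{k-1}+\omega_{k+1}(z_k+x_k-x_{k-1}), \tag{1.1}$$

where $r_k=b-Ax_k$, the vector $z_k$ satisfies

$$Mz_k=r_k+q_k,\qquad \|q_k\|_*\le\delta\|r_k\|_*, \tag{1.2}$$

and

$$\rho_k=z_k^Tr_k,\qquad \omega_1=1,\qquad \omega_{k+1}=\Big(1+\frac{\rho_k}{\rho_{k-1}\omega_k}\Big)^{-1}\quad(k\ge1). \tag{1.3}$$

If a residual vanishes, the method stops and all later residuals are taken to be zero.

One may also define $\rho_k$ as $z_k^TMz_k$. The two definitions agree when $z_k^Tq_k=0$, as happens for an inner conjugate gradient iteration started from zero.

Golub and Overton use the Euclidean norm in the stopping test. Their test with tolerance $\delta'$ implies (1.2) with $\delta=\delta'\,\mathrm{cond}(M)^{1/2}$. All our examples have $M=I$, so our lower bounds hold for either test.

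### 1.1 Convergence analysis

Replace $A$ by $M^{-1/2}AM^{-1/2}$, multiply $x_k,z_k$ by $M^{1/2}$, and multiply $b,r_k,q_k$ by $M^{-1/2}$. Method 1 is unchanged, so from now on

$$M=I,\qquad \|N\|\le\sigma,\qquad \|A\|\le\nu .$$

We need only consider indices at which the residuals are nonzero. Then $\rho_k>0$ by (1.2). Put

$$S_k=\sum_{j=0}^k\frac1{\rho_j},\qquad S_{-1}=0 .$$

Induction in (1.3) gives $\omega_{k+1}=1/(\rho_kS_k)\in(0,1]$. By (1.1),

$$r_{k+1}=(1-\omega_{k+1})r_{k-1}+\omega_{k+1}(r_k-Az_k), \tag{1.4}$$

or equivalently

$$S_kr_{k+1}=S_{k-1}r_{k-1}+(r_k-Az_k)/\rho_k . \tag{1.5}$$

Introduce the normalized quantities

$$v_k=\frac{r_k}{\|r_k\|},\qquad \hat q_k=\frac{q_k}{\|r_k\|},\qquad d_k=\frac{\|r_k\|^2}{\rho_k}=\frac1{1+v_k^T\hat q_k},\qquad \beta_k=S_k\|r_k\|\,\|r_{k+1}\|,$$

with $\beta_{-1}=0$. Multiplying (1.5) by $\|r_k\|$ gives

$$\beta_kv_{k+1}=\beta_{k-1}v_{k-1}+g_k,\qquad g_k=d_k(Nv_k-A\hat q_k). \tag{1.6}$$

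With $D=1/(1-\delta)$ and $\Gamma=D(\sigma+\eta)$, we have $\frac12\le d_k\le D$ and $\|g_k\|\le\Gamma$.

Equation (1.6) is a perturbed Lanczos recurrence. As in the rounding error analysis of Paige (1976), we study it through relations between neighbouring vectors. With exact solves $\beta_k\le\sigma$, but here $\beta_k$ may grow linearly, and its slope determines the exponent in (0.3). The following inequality gives the slope. Let $h_k=(d_kd_{k+1})^{1/2}$.

**Lemma 1.** If $\delta\le1/\sqrt2$, then

$$v_{k+1}^Tg_k+v_k^Tg_{k+1}\le2\eta h_k .$$

*Proof.* Let $\Delta=(d_{k+1}-d_k)/2$. Since $v_{k+1}^TAv_k-v_k^TAv_{k+1}=-2v_{k+1}^TNv_k$, the left side equals

$$v_{k+1}^TAw-v_k^TAw',\qquad w=\Delta v_k-d_k\hat q_k,\quad w'=\Delta v_{k+1}+d_{k+1}\hat q_{k+1}.$$

Using $d_jv_j^T\hat q_j=1-d_j$, we find

$$\begin{aligned}
\|w\|^2+\|w'\|^2&\le2\Delta^2+2\Delta(d_k-d_{k+1})+\delta^2(d_k^2+d_{k+1}^2)\\
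&=2\delta^2h_k^2+(4\delta^2-2)\Delta^2\le2\delta^2h_k^2 .
\end{aligned}$$

Hence $\|w\|+\|w'\|\le2\delta h_k$, and the result follows from $\|A\|\le\nu$. $\square$

For the rest of this subsection assume $\delta\le1/\sqrt2$ and $\|r_0\|=1$. The letters $c$ and $C$, with or without subscripts, denote positive constants depending only on $\delta$ and $\sigma$.

**Lemma 2.** We have

$$\beta_k\le2\eta Dk+2\Gamma, \tag{1.7}$$

$$\log\frac{S_{k+1}}{S_{k-1}}\ge2\,\mathrm{arsinh}\frac{h_k}{\beta_k}\qquad(k\ge1), \tag{1.8}$$

$$S_k\ge c\,(k+1)^{1/\eta}. \tag{1.9}$$

*Proof.* By (1.6),

$$\beta_j^2-\beta_{j-1}^2=g_j^T(\beta_jv_{j+1}+\beta_{j-1}v_{j-1}).$$

Sum over $0\le j\le k$, collect the coefficient of each $\beta_j$, and apply Lemma 1. This gives

$$\beta_k^2\le Y_k^2+\Gamma\beta_k,\qquad Y_k=\Big(2\eta\sum_{j<k}h_j\beta_j\Big)^{1/2}.$$

Thus $\beta_k\le Y_k+\Gamma$, and so

$$Y_{k+1}^2-Y_k^2\le2\eta h_k(Y_k+\Gamma).$$

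The function $\Phi(t)=\sqrt t-\Gamma\log(1+\sqrt t/\Gamma)$ has derivative $1/(2(\sqrt t+\Gamma))$ and is concave. Therefore $\Phi(Y_{k+1}^2)-\Phi(Y_k^2)\le\eta h_k$. Writing $H_k=\sum_{j<k}h_j$, so that $k/2\le H_k\le Dk$, we obtain

$$Y_k\le\eta H_k+\Gamma\log(1+Y_k/\Gamma).$$

Since $\log(1+t)\le(1+t)/2$, this implies $Y_k\le2\eta H_k+\Gamma$, which proves (1.7). Substituting this bound into the logarithm gives the sharper estimate

$$\beta_k\le\eta H_k+C\log(k+1)\qquad(k\ge1). \tag{1.10}$$

Next, the definitions give $(S_k-S_{k-1})(S_{k+1}-S_k)=S_k^2h_k^2/\beta_k^2$. With $t=S_{k-1}S_{k+1}/S_k$, it follows that

$$S_{k-1}S_{k+1}\frac{h_k^2}{\beta_k^2}=(S_{k+1}-t)(t-S_{k-1})\le\tfrac14(S_{k+1}-S_{k-1})^2 .$$

This is (1.8).

Finally, (1.10) and the inequality $\mathrm{arsinh}\,t\ge t-t^3/6$ give, for $j\ge1$,

$$\mathrm{arsinh}\frac{h_j}{\beta_j}\ge\frac{h_j}{\eta H_j}-C\frac{\log(j+1)}{j^2}\ge\frac1\eta\log\frac{H_{j+1}}{H_j}-C\frac{\log(j+1)}{j^2}.$$

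The error terms are summable. Summing (1.8) and using $S_1\ge S_0\ge\frac12$, we get $S_k^2\ge S_kS_{k-1}\ge cH_k^{2/\eta}$ for $k\ge1$. This proves (1.9). $\square$

Now put

$$a=\frac{1-\eta}{2\eta},\qquad R_k=(k+1)^a\|r_k\| .$$

Since $\|r_k\|\|r_{k+1}\|=\beta_k/S_k$, Lemma 2 shows that

$$R_kR_{k+1}\le C_0. \tag{1.11}$$

It remains to exclude an alternation of very large and very small values. Let $\Lambda=\sigma+\eta$ and $k\ge1$, and write $\omega=\omega_{k+1}$. From (1.4),

$$R_{k+1}\le(1+2/k)^{|a|}\big((1-\omega)R_{k-1}+\omega\Lambda R_k\big). \tag{1.12}$$

By (1.7),

$$\frac\omega{1-\omega}=\frac1{\rho_kS_{k-1}}=\frac{d_k\|r_{k-1}\|}{\beta_{k-1}\|r_k\|}\ge\frac{cR_{k-1}}{kR_k}.$$

Together with (1.11), this gives $\omega\ge\min(\frac12,\,c_1R_{k-1}^2/k)$.

Choose $R_*$ with $R_*^2\ge2\Lambda C_0$ and $c_1R_*^2\ge4|a|$. If $k\ge8|a|$ and $R_{k-1}\ge R_*$, then $\Lambda R_k\le R_{k-1}/2$ and $\omega\ge4|a|/k$. In this case (1.12) yields

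$$R_{k+1}\le e^{2|a|/k-\omega/2}R_{k-1}\le R_{k-1}.$$

In every case, using (1.11) if $R_k\ge1$ and (1.12) otherwise,

$$R_{k+1}\le\max\big(C_0,\ 3^{|a|}(R_{k-1}+\Lambda)\big).$$

The last inequality covers the finitely many $k<8|a|$, and also the steps with $R_{k-1}<R_*$. Since $R_0=1$ and $R_1\le2^{|a|}\Lambda$, we conclude that $R_k\le C$ for all $k$. In the original variables this reads as follows.

**Theorem 1.** Let $0<\delta\le1/\sqrt2$, let $M^{-1}N$ have spectral radius at most $\sigma$, and let $\eta=\delta\sqrt{1+\sigma^2}$. For any inner errors satisfying (1.2), the residuals of Method 1 satisfy

$$\|r_k\|_*\le C\,(k+1)^{-(1-\eta)/(2\eta)}\|r_0\|_* ,$$

where $C$ depends only on $\delta$ and $\sigma$. $\square$

### 1.2 Sharpness of the bound

Identify $\mathbb R^{2m}$ with $\mathbb C^m$, with inner product $\langle u,w\rangle=\mathrm{Re}\sum_ju_j\bar w_j$. Multiplication by $i$ is then a real skew-symmetric operator.

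**Lemma 3.** On $\mathbb C^2$, suppose that $z_k=Br_k$ for every $k$, where $B$ is a complex diagonal matrix with $\|B-I\|\le\delta$ and

$$I-AB=\mathrm{diag}(\lambda,-\bar\lambda),\qquad \lambda=\chi+i\psi,\quad \chi>0 .$$

If $r_0\ne0$, then the moduli of the two components of $r_k$ stay in a fixed proportion, and

$$\|r_k\|\asymp(k+1)^{-(1-\chi)/(2\chi)} .$$

*Proof.* By (1.4), $r_k=P_k(I-AB)r_0$, where $P_k$ is a real polynomial with the parity of $k$. Hence $|P_k(-\bar\lambda)|=|P_k(\lambda)|$, which proves the first assertion.

Write $\pi_k=P_k(\lambda)$. Then $\rho_k=|\pi_k|^2\rho_0$, and we may scale $r_0$ so that $\rho_0=1$. Equation (1.5) becomes

$$S_k\pi_{k+1}=S_{k-1}\pi_{k-1}+\lambda\pi_k/|\pi_k|^2 .$$

The numbers $\mu_k=S_k\pi_{k+1}\bar\pi_k$ therefore satisfy $\mu_k=\bar\mu_{k-1}+\lambda$ and $\mu_{-1}=0$. Thus $\mu_k=(k+1)\chi+i\psi$ for even $k$, and $\mu_k=(k+1)\chi$ for odd $k$. In particular no $\pi_k$ vanishes, and $|\mu_k|=(k+1)\chi+O(1/k)$.

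Let $p_k=1/|\pi_k|$. Multiplying $S_k=S_{k-1}+p_k^2$ by $|\pi_k|$ gives

$$|\mu_k|p_{k+1}=|\mu_{k-1}|p_{k-1}+p_k .$$

Put $s=(1-\chi)/(2\chi)$ and $p_k=k^su_k$. For $k\ge2$, the number $u_{k+1}$ is a combination of $u_{k-1}$ and $u_k$ with positive coefficients whose sum is

$$\frac{|\mu_{k-1}|(k-1)^s+k^s}{|\mu_k|(k+1)^s}=\frac{\chi k+1-\chi s+O(1/k)}{\chi k+\chi+\chi s+O(1/k)}=1+O(k^{-2}).$$

Hence $\max(u_{k-1},u_k)$ is bounded above, and $\min(u_{k-1},u_k)$ is bounded away from zero. $\square$

The borderline coefficients $|\mu_k|=k+1$ also occur in Theorem 2.3 of Higgins, Reed and Szyld (2026). There they are the entries of a tridiagonal matrix on which the exact method has constant residual norms. Here they are generated by the inner errors, and $A$ is fixed.

We apply Lemma 3 with

$$N=i\sigma I,\qquad B=\mathrm{diag}\Big(1-\frac\eta{1-i\sigma},\ 1+\frac\eta{1-i\sigma}\Big).$$

Then $\|q_k\|=\delta\|r_k\|$ and $\lambda=\eta+i\sigma$. Moreover, if $r_k$ has components $r',r''$, then

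$$z_k^Tq_k=\delta^2\|r_k\|^2-\frac\delta\nu\big(|r'|^2-|r''|^2\big).$$

When $\eta\le1$, this vanishes for every $k$ if $r_0=(\sqrt{1+\eta},\sqrt{1-\eta})$. We have proved the following.

**Theorem 2.** For every $\delta\in(0,1)$ and $\sigma\ge0$ there are a system of order four, with $M=I$ and $\|N\|=\sigma$, and inner errors satisfying (1.2), for which Method 1 gives

$$\|r_k\|\asymp(k+1)^{-(1-\eta)/(2\eta)} .$$

If $\eta\le1$, the errors can also be chosen to satisfy $z_k^Tq_k=0$. $\square$

If $\sigma\ge1$, then $\eta<1$ implies $\delta<1/\sqrt2$. For such $\sigma$, Theorems 1 and 2 show that Method 1 converges for all admissible systems and errors exactly when

$$\delta<(1+\sigma^2)^{-1/2}.$$

### 1.3 Optimal tolerances

Golub and Overton (1981, Section 1.2) suggest choosing the tolerance during the run. Accordingly, let step $k$ use a tolerance $\delta_k\in(0,1)$, selected by any rule from $A$, $b$ and the preceding computation. As in their model, the number of inner steps is taken to be proportional to $\log(1/\delta_k)$, and we add one unit for each outer step. The work is then

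$$W=\sum_{k<m}\big(1+\log(1/\delta_k)\big),$$

where $m$ is the first index with $\|r_m\|\le e^{-L}\|r_0\|$. We fix $\sigma>0$, take $\|r_0\|=1$, and let $L\to\infty$. Constants in this subsection depend only on $\sigma$.

First take $\delta_k=L^{-2}$ for all $k$. By (1.7), $\beta_k\le C$ for $k\le L^2$. In this range (1.8) gives $S_k\ge ce^{ck}$, and hence $\|r_k\|\|r_{k+1}\|\le Ce^{-ck}$. Thus $m=O(L)$ and $W=O(L\log L)$.

For the lower bound let $\kappa=\log(2+4/\sigma)$, and take a system of order $n\ge L/\kappa+2$ with

$$Ne_j=\frac\sigma2(e_{j+1}-e_{j-1}),\qquad b=e_1,\qquad x_0=0 .$$

Here $e_j$ are the coordinate vectors, and $e_0=e_{n+1}=0$. Let the inner iteration return

$$z_k=(1-\varepsilon_k)r_k,\qquad \varepsilon_k=\min(\delta_k,\tfrac12).$$

We may assume that $m$ is finite, and we continue the run from step $m$ with $\delta_k=\frac12$. Now $d_k=1/(1-\varepsilon_k)\in[1,2]$ and $g_k=Nv_k+(d_k-1)v_k$. Taking the inner product of (1.6) with $v_k$ and summing gives

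$$\beta_k\ge\beta_kv_{k+1}^Tv_k=\sum_{j\le k}(d_j-1)\ge\sum_{j\le k}\varepsilon_j . \tag{1.13}$$

Thus an early error keeps all later $\beta_k$ large.

We also need a standard bound for tridiagonal problems (compare Nemirovsky and Yudin (1983)). For $k<n$, the iterate $x_k$ lies in the span of $e_1,\dots,e_k$. Define $u_0=0$, $u_1=1$ and $u_{j+1}=u_{j-1}+2u_j/\sigma$. The vector $u=\sum_{j=1}^{k+1}u_je_j$ is orthogonal to $Ae_1,\dots,Ae_k$, and $\|u\|\le e^{\kappa k}$. Hence $u^Tr_k=1$ and

$$\|r_k\|\ge e^{-\kappa k}\qquad(k<n).$$

In particular $m\ge L/\kappa$. With $\ell=\lfloor L/(4\kappa)\rfloor$, we have

$$\log S_{\ell+1}\le L/2+O(\log L),\qquad \log S_m\ge2L. \tag{1.14}$$

Suppose that $W\le\frac14\ell\log L$. Then $m=O(L\log L)$, and at least half of the indices $k<\ell$ have $\delta_k\ge L^{-1/2}$. For large $L$, (1.13) gives

$$\beta_k\ge Q:=\frac{\ell}{2\sqrt L}\ge1\qquad(k\ge\ell).$$

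Put $\xi_k=1/(S_{k-1}\|r_k\|^2)$. From the definitions,

$$\frac{S_k}{S_{k-1}}=1+d_k\xi_k,\qquad \xi_{k+1}=\frac{d_k+1/\xi_k}{\beta_k^2}.$$

By (1.6), $\beta_k\le\beta_{k+1}+\sigma+1$. Thus for $k\ge\ell$,

$$\xi_{k+2}=\frac{d_{k+1}}{\beta_{k+1}^2}+\frac{\beta_k^2}{\beta_{k+1}^2}\,\frac{\xi_k}{1+d_k\xi_k}\le\frac{\xi_k}{1+\xi_k}+\frac CQ .$$

It follows that $\xi_k\le C$ for $k\ge\ell+2$, and that

$$\frac{\xi_k^2}{1+\xi_k}\le\xi_k-\xi_{k+2}+\frac CQ .$$

Summation gives $\sum_{k=\ell+2}^m\xi_k^2\le C(1+m/Q)$. By the Cauchy–Schwarz inequality,

$$\log\frac{S_m}{S_{\ell+1}}\le2\sum_{k=\ell+2}^m\xi_k\le C\big(m+m^2/Q\big)^{1/2}=O(L^{3/4}\log L).$$

This contradicts (1.14) when $L$ is large, and we obtain the next result.

**Theorem 3.** Fix $\sigma>0$, and consider Method 1 with variable tolerances, on systems of any order for which $M^{-1}N$ has spectral radius at most $\sigma$. There are $c,C>0$, depending only on $\sigma$, such that for all sufficiently large $L$:

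(a) the constant tolerance $L^{-2}$ always gives $W\le CL\log L$;

(b) for every rule for choosing the tolerances, some system and some admissible inner errors give $W\ge cL\log L$. $\square$

For the Richardson method, Theorem 1 and Section 2 of Golub and Overton (1981) give a geometric rate for a small fixed tolerance, and hence $W=O(L)$.

## 2. Conjugate gradient inner iterations

So far the inner errors were ours to choose. We now solve (0.2) by the conjugate gradient method with a fixed symmetric positive definite preconditioner $M_1$, starting from zero and stopping at the first iterate that satisfies (1.2). Let $M=I$ and $B=M_1^{-1}$. The $j$th inner iterate is then the orthogonal projection of $r$ onto

$$\mathrm{span}\{Br,B^2r,\dots,B^jr\}. \tag{2.1}$$

All spans are over the reals.

### 2.1 Slow convergence

On $\mathbb C^2$, take

$$B=\mathrm{diag}(1-\delta,\,1+\delta),\qquad N=i\sigma\,\mathrm{diag}\Big(1,\frac{1-\delta}{1+\delta}\Big),\qquad r_0=\big(\sqrt{1+\delta},\sqrt{1-\delta}\big).$$

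The pair $B,r_0$ is the classical worst case for steepest descent (see Akaike (1959)). If the moduli of the components of $r$ are in the same proportion as those of $r_0$, then $\langle r,Br\rangle=\|Br\|^2$. The first inner iterate is then $Br$, and it is accepted because $\|Br-r\|=\delta\|r\|$. Also

$$I-AB=\mathrm{diag}(\lambda,-\bar\lambda),\qquad \lambda=\delta+i\sigma(1-\delta).$$

By Lemma 3, the run with $z_k=Br_k$ preserves this proportion. It is therefore the run produced by the inner conjugate gradient method, and Lemma 3 gives its rate.

The Richardson method of Golub and Overton is (1.1) with $\omega_1=1$ and $\omega_k=\omega=2/(1+\nu)$ for $k\ge2$. Its residual polynomials also have the parity of $k$, so again $z_k=Br_k$. It converges geometrically if both roots of

$$t^2-\omega\lambda t-(1-\omega)=0$$

lie inside the unit circle. A root $t=|t|e^{i\varphi}$ satisfies $\lambda=(t-(1-\omega)/t)/\omega$. If $|t|\ge1$, this gives $|\mathrm{Re}\,\lambda|\ge|\cos\varphi|$ and $|\mathrm{Im}\,\lambda|\ge\nu|\sin\varphi|$. That is impossible, since $\delta^2+(1-\delta)^2\sigma^2/\nu^2<1$.

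**Theorem 4.** For every $\delta\in(0,1)$ and $\sigma\ge0$ there are a system of order four, with $M=I$ and $\|N\|=\sigma$, a preconditioner $M_1$ and a starting vector with the following property. With conjugate gradient inner iterations, Method 1 gives

$$\|r_k\|\asymp(k+1)^{-(1-\delta)/(2\delta)},$$

while the Richardson method converges geometrically. In both runs every inner iteration takes one step. $\square$

### 2.2 Divergence

For large $\sigma$, the errors in Theorem 2 essentially turn each component of the residual through a small angle, always in the same sense. An inner conjugate gradient iterate is a symmetric matrix applied to $r$, and no fixed symmetric matrix turns all vectors of a plane in the same sense. However, this matrix depends on $r$, and three inner steps are enough to produce such a turning.

Let $\alpha_j=\frac12e^{2\pi ij/3}$ for $j=1,2,3$. Define the real-linear map $T:\mathbb C\to\mathbb C^3$ by

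$$(Tx)_j=\frac2{\sqrt{15}}(x+\alpha_j\bar x).$$

Since $\sum_j\alpha_j=0$, the map $T$ is an isometry onto a real plane $V$. Every nonzero vector of $V$ has three nonzero components. Let $p(t)=(1-t)(1-t/2)(1-t/3)$, and define

$$(B_\varepsilon w)_j=jw_j+\varepsilon\,\frac{i\alpha_j}{p'(j)}\,\bar w_j .$$

This is a real symmetric operator, and it is positive definite for small $\varepsilon$.

**Lemma 4.** There is $\delta_0\in(0,1]$ with the following property. For each $\delta\in(0,\delta_0)$ there is $\varepsilon>0$ such that, with $B=B_\varepsilon$, the inner iteration takes exactly three steps for all $r$ in a conical neighbourhood of $V\setminus\{0\}$. Its result $z(r)$ is continuous there, and

$$\langle T(ix),z(Tx)\rangle<0\qquad(x\ne0). \tag{2.2}$$

*Proof.* By homogeneity take $r=Tx$ with $|x|=1$, and denote the components of $r$ by $w_j$. All estimates below are uniform on this circle.

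At $\varepsilon=0$ the vectors $Br,B^2r,B^3r$ are independent. They span the space $\mathbb Rw_1\oplus\mathbb Rw_2\oplus\mathbb Rw_3$, which contains $r$. The first three projections onto (2.1) therefore depend smoothly on $(r,\varepsilon)$ nearby, and the third inner residual is $O(\varepsilon)$.

A polynomial of degree at most two which equals one at zero cannot vanish at $1$, $2$ and $3$. Hence at $\varepsilon=0$ the norm of the second inner residual has a positive minimum $\delta_0$ on the circle. For $\delta<\delta_0$ and small $\varepsilon$, the test fails strictly through step two and holds strictly at step three. This remains true for nearby $r$.

Let $P$ be the projector at step three. Since $r-p(B)r$ lies in its range,

$$r-z=(I-P)p(B)r,\qquad (p(B)r)_j=\varepsilon i\alpha_j\bar w_j+O(\varepsilon^2).$$

At $\varepsilon=0$, the operator $I-P$ projects the $j$th component onto $\mathbb R\,iw_j$. Therefore

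$$(r-z)_j=\varepsilon\,iw_j\,\mathrm{Re}\big(\bar\alpha_jw_j/\bar w_j\big)+O(\varepsilon^2).$$

Direct calculation gives

$$\big\langle (T(ix))_j,\,iw_j\big\rangle=\frac15,\qquad \frac{\bar\alpha_jw_j}{\bar w_j}=1-\frac{3/4}{1+\bar\alpha_jx^2},\qquad \sum_{j=1}^3\frac1{1+\bar\alpha_jx^2}=\frac3{1+x^6/8}.$$

Consequently

$$\langle T(ix),r-z\rangle=\frac\varepsilon5\,\mathrm{Re}\Big(3-\frac{9/4}{1+x^6/8}\Big)+O(\varepsilon^2)\ge\frac{3\varepsilon}{35}+O(\varepsilon^2).$$

Since $\langle T(ix),r\rangle=0$, this proves (2.2) for small $\varepsilon>0$. $\square$

Fix $\delta$ and $\varepsilon$ as in Lemma 4. For $r\in\mathbb C^3$ write $\zeta=T^Tr\in\mathbb C$ and $r^\perp=r-T\zeta$, where $T^T$ is the real transpose. Near $V\setminus\{0\}$ define

$$F(r)=\frac{i\,\bar\zeta\;T^Tz(r)}{\langle r,z(r)\rangle}.$$

This function is continuous and homogeneous of degree zero. On $V$ its imaginary part is $1$, and its real part is positive by (2.2). By compactness there are $\tau,\theta\in(0,1]$ such that, on the cone

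$$\mathcal K=\{r\ne0:\ \|r^\perp\|\le\theta|\zeta|\},$$

the inner iteration takes three steps, $F$ is bounded, and

$$\mathrm{Re}\,F\ge2\tau,\qquad |\mathrm{Im}\,F-1|\le\tau^2/16 .$$

Define $Nw=\sigma T(i\,T^Tw)$, which is skew-symmetric with norm $\sigma$. We take $\sigma$ large, and in particular $D/\sigma\le\tau^2/16$. The constants $C$ below are independent of $\sigma$ and $k$. Put

$$u_k=\frac{\|r_k^\perp\|}{|\zeta_k|},\qquad y_k=\frac{S_k\zeta_{k+1}\bar\zeta_k}{\sigma},\qquad y_{-1}=0,$$

and start with $u_0\le1/\sigma$. We show by induction that every residual lies in $\mathcal K$.

Suppose that $r_0,\dots,r_k\in\mathcal K$, and let $j\le k$. Since $r_j-Az_j=Nz_j-q_j$, the components of (1.5) in $V$ and $V^\perp$ give

$$y_j=\bar y_{j-1}+f_j,\qquad f_j=F(r_j)-\frac{\bar\zeta_j\,T^Tq_j}{\sigma\rho_j}, \tag{2.3}$$

$$|y_j|\,u_{j+1}\le|y_{j-1}|\,u_{j-1}+D/\sigma . \tag{2.4}$$

Here $|f_j|\le C$, $\mathrm{Re}\,f_j\ge\tau$ and $|\mathrm{Im}\,f_j-1|\le\tau^2/8$. In (2.3) the real parts add and the imaginary parts alternate, so

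$$\mathrm{Re}\,y_j\ge(j+1)\tau,\qquad |\mathrm{Im}\,y_j|\le1+(j+1)\tau^2/8,\qquad |y_j|\le C(j+1). \tag{2.5}$$

In particular $\zeta_{k+1}\ne0$, so $u_{k+1}$ is defined.

Let $k_0=\lceil8/\tau^2\rceil$. For $j\ge k_0$, (2.5) gives $|\mathrm{Im}\,y_{j-1}|\le\frac\tau4\mathrm{Re}\,y_{j-1}$. Hence

$$|y_j|-|y_{j-1}|\ge\frac{\mathrm{Re}(f_jy_{j-1})}{|y_{j-1}|}\ge\frac\tau2\,\frac{\mathrm{Re}\,y_{j-1}}{|y_{j-1}|}\ge\frac\tau3 . \tag{2.6}$$

For the finitely many $j<k_0$, (2.4) and (2.5) give $u_{j+1}\le C/\sigma$. For $j\ge k_0$, (2.4) and (2.6) give

$$u_{j+1}\le\max\Big(u_{j-1},\ \frac{3D}{\tau\sigma}\Big).$$

Thus $u_{k+1}\le C/\sigma$, which is at most $\theta$ for large $\sigma$. This completes the induction.

Finally let $p_k=1/|\zeta_k|$. Multiplying $S_k=S_{k-1}+1/\rho_k$ by $|\zeta_k|/\sigma$ gives

$$|y_k|\,p_{k+1}\le|y_{k-1}|\,p_{k-1}+(D/\sigma)\,p_k .$$

Since $D/\sigma\le\tau/6$, it follows from (2.6) that

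$$p_{k+1}\le\Big(1-\frac\tau{6|y_k|}\Big)\max(p_{k-1},p_k)\qquad(k\ge k_0).$$

By (2.5), $\max(p_{k-1},p_k)$ is multiplied by at most $1-c/k$ every two steps, for some $c>0$. It therefore tends to zero, and we have the following.

**Theorem 5.** For every $\delta\in(0,\delta_0)$ there is a symmetric positive definite $M_1$ of order six with the following property. For every sufficiently large $\sigma$ there are a matrix $A=I-N$, with $N=-N^T$ and $\|N\|=\sigma$, and a nonempty open set of initial residuals, for which Method 1 with conjugate gradient inner iterations gives

$$\|r_k\|\to\infty .$$

Every inner iteration takes exactly three steps. $\square$

## 3. Remarks

In Table 1 of Golub and Overton (1981), the conjugate gradient procedure succeeds at $\delta=0.1$ and fails to finish at $\delta=0.2$, while the Richardson procedure succeeds up to $\delta=0.8$. Theorem 4 gives a possible explanation. Its residuals decay like $k^{-9/2}$, $k^{-2}$ and $k^{-1/2}$ for $\delta=0.1$, $0.2$ and $0.5$, whereas the Richardson residuals decay geometrically for every $\delta<1$. This comparison is only qualitative, since we have not analysed their differential equation.

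The constant in Theorem 1 does not depend on the system or the starting vector. If $\delta\le1/\sqrt2$ and $\eta<1$, a number of steps depending only on $\delta$ and $\sigma$ therefore halves the residual. Restarting at that interval restores geometric convergence and gives $W=O(L)$.

Two questions remain open. We have not determined the worst-case rate for $\delta>1/\sqrt2$; this affects the convergence threshold only when $\sigma<1$. Also, the proof of Theorem 5 takes $\sigma$ much larger than $1/\delta$, and we do not know the exact threshold when the inner method is required to be conjugate gradients.
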